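\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\Ot}{\widetilde O}
\newcommand{\mh}{\widehat m}
\newcommand{\one}{\mathbf 1}
\newcommand{\ngl}{\mathrm{negl}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator{\diag}{diag}

\title{The value of a prior survey in sparse multinomial distributions, and the threshold for its safe use}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multinomial distribution on $I$ groups of $J$ cells is estimated under Kullback--Leibler loss from $n$ observations and a prior survey that records only the group. Pooling the two surveys can be worse than ignoring the prior one. For fixed $I$ and unrestricted $J$, we find the first-order risk reduction available to unbiased estimators that treat the cells of a group symmetrically. In sparse tables it is attained by Good--Turing weights, and not by maximum likelihood. We then ask whether this reduction can be obtained safely, that is, with no increase of the exact risk at any distribution. When the prior survey is at least comparable in size to the present one, this is possible if and only if $\log\log J=o(n)$. At a given distribution the transition is sharp. It occurs when the expected number of repeated observations passes $\log_2\log J$. The impossibility results cover biased estimators.
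\end{abstract}
\noindent
MSC(2020) \textit{Subject Classification}: Primary 62C15; Secondary 62F12, 62H17

\section{Introduction}

Adjusting a sample table to outside information about its margins is an old practice (Deming and Stephan \cite{DS}, Ireland and Kullback \cite{IK}). Sheena \cite{Sh1} asked how much is gained by it when the information is a second, coarser multinomial sample. That paper expands the Kullback--Leibler risk of the maximum likelihood estimator (MLE) to the second order for a fixed table. The expansion suggests, and simulation confirms, that the additional sample can increase the risk when the table is large. The same happens with known margins \cite{Sh2}.

For the divergence in the opposite direction, Hamura \cite{Ha} proved that aggregated observations improve the Jeffreys Bayes estimator on a fixed table when one of the two samples is large enough. Erol, Sula and Zheng \cite{ESZ} and Erol and Zheng \cite{EZ} obtained first-order minimax risks for complete and marginal samples. Liu et al.\ \cite{Liu} bounded the mean squared error of linear functionals after adjustment to known margins.

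These results leave two questions open. What is the prior survey worth when most cells have small counts, which is where the anomaly occurs? Is the anomaly a defect of the MLE, or must every efficient use of the prior survey do harm somewhere?

We consider $I\ge2$ groups with $J\ge2$ cells each. The parameter $m=(m_{ij})$ ranges over the closed simplex, so groups of unequal sizes appear as faces. A cell is also written $c=(i,j)$. Put
\[
a_i\triangleq\sum_j m_{ij},\qquad p_{ij}\triangleq m_{ij}/a_i,\qquad \lambda_c\triangleq nm_c .
\]
The present survey is a sample $Z_1,\dots,Z_n$ from $m$, with counts $X=(X_c)$ and group totals $X_{i\cdot}$. The prior survey is an independent sample of size $n^*\ge1$ from $a$, with counts $X^*$. Let
\[
\mh\triangleq\frac Xn,\quad \widehat a_i\triangleq\frac{X_{i\cdot}}n,\quad a^*\triangleq\frac{X^*}{n^*},\quad
\rho\triangleq\frac{n^*}{n+n^*},\quad \widetilde a\triangleq(1-\rho)\widehat a+\rho a^* .
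\]
The pooled MLE is $\mh^p_{ij}=\widetilde a_iX_{ij}/X_{i\cdot}$. We set $\mh^p=\mh$ if some $X_{i\cdot}$ is zero.

An estimator is a probability vector $\delta(X,X^*)$. As in \cite{Sh1}, its loss is $D[\delta:m]=\sum_c\delta_c\log(\delta_c/m_c)$. Its \emph{gain} is
\[
G(\delta,m)\triangleq E\,D[\mh:m]-E\,D[\delta:m].
\]
We call $\delta$ \emph{safe} if $G(\delta,m)\ge0$ for every $m$. We call it \emph{symmetric} if it is equivariant under permutations of the cells within groups. Averaging over these permutations makes any estimator symmetric and preserves unbiasedness and safety. By convexity, the resulting gain at $m$ is at least the average of the original gains over the relabellings of $m$. Hence our upper bounds for symmetric estimators also bound this average for estimators without symmetry.

For a fixed table, the gain of pooling is $\rho(I-1)/(2n)$ to the first order. Theorem \ref{th:pool} gives its gain in sparse tables. Theorems \ref{th:bound} and \ref{th:eff} show that the best gain of a symmetric unbiased estimator is $\rho V/(2n)$ for an explicit $V\in[0,I-1]$, uniformly in $J$. Theorems \ref{th:safe} and \ref{th:imp}, the main results, determine when a safe estimator can achieve this gain. The limit on $J$ is doubly exponential in $n$.

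Several ingredients are classical. The weights come from the formula of Good \cite{Good} and Robbins \cite{Rob}, and we switch to empirical frequencies at large counts as in Orlitsky and Suresh \cite{OS}. Leaving observations out to make a regression adjustment unbiased goes back to Mickey \cite{Mi}. Theorem \ref{th:bound} uses Barankin's method \cite{Ba} of orthogonality to likelihood ratios. The concentration inequalities of Hoeffding, Bernstein, McDiarmid and Efron--Stein can be found in \cite{BLM}.

Section \ref{sec:theory} contains the theorems and Section \ref{sec:ex} two examples. Three lemmas are proved in the Appendix.

\section{Main results}
\subsection{Theoretical results}\label{sec:theory}

Fix $I$ and $\varepsilon\in(0,1/I]$, and let
\[
\Theta\triangleq\{m:\min_i a_i\ge\varepsilon\},\qquad
\Theta'\triangleq\{m:\min_i a_i\ge(\log n)^{-2}\}.
\]
Limits are taken as $n\to\infty$. Unless a restriction is stated, all error terms are uniform in $J$, $n^*$, $m$ and the estimator. Constants depend only on $I$, and on $\varepsilon$ in statements about $\Theta$. The symbol $\Ot$ hides a power of $\log n$. A quantity is \emph{negligible}, written $\ngl$, if it is $O(n^{-k})$ for every $k$.

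Put $\ell(r)=\log(1+1/r)$ and $\gamma(r)=r\ell(r)\in[\log2,1]$ for $r\ge1$, and $\gamma(0)=0$. In group $i$, choose $j$ with probability $p_{ij}$, put $\lambda=\lambda_{ij}$, and let $\nu=1+\Poi(\lambda)$. Thus $\nu$ approximates the count of the cell of a randomly chosen respondent. Define
\begin{equation}\label{eq:theta}
\mu_{ir}\triangleq P(\nu=r),\qquad
\theta_{ir}\triangleq E[\lambda\ell(\nu)\mid\nu=r]=\gamma(r)\frac{\mu_{i,r+1}}{\mu_{ir}},
\end{equation}
and
\[
A_i\triangleq\sum_{r\ge1}\mu_{ir}\theta_{ir}=\sum_jp_{ij}E\gamma(\Poi(\lambda_{ij})),\qquad
B_i\triangleq\sum_{r\ge1}\mu_{ir}\theta_{ir}^2 .
\]
The quantity that replaces $I-1$ is
\begin{equation}\label{eq:V}
V=V_n(m)\triangleq\sum_i(1-a_i)B_i-\sum_ia_iA_i^2+\Bigl(\sum_ia_iA_i\Bigr)^2 .
\end{equation}
Lemma \ref{lem:V} lists its elementary properties.

Let $\xi\triangleq\widehat a-\widetilde a=\rho(\widehat a-a^*)$ and $Q\triangleq\diag(B_i/a_i)-AA^\top$. The covariance matrix of $\xi$ is $\rho(\diag(a)-aa^\top)/n$. This and Hoeffding's lemma give
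\begin{equation}\label{eq:xi}
E[\xi^\top Q\xi]=\rho V/n,\qquad Ee^{s\xi_i}\le e^{s^2\rho/(8n)} .
\end{equation}

An estimator that is unbiased or safe vanishes on empty cells. Indeed, a sample with $X_c=0$ has positive probability under any $m$ whose only zero entry is $m_c$. For such an estimator put $\eta\triangleq\delta-\mh$. With sums running over nonempty cells,
\begin{equation}\label{eq:id}
D[\delta:m]-D[\mh:m]=D[\delta:\mh]+\sum_c\eta_c\log(\mh_c/m_c).
\end{equation}
If $\delta$ is unbiased, this gives
\begin{equation}\label{eq:unb}
G(\delta,m)=-E\,D[\delta:\mh]-E\sum_c\eta_c\log X_c .
\end{equation}

For a table of counts $x$, the number of \emph{repeats} is $R(x)\triangleq\sum_c(x_c-1)_+$, and $R=R(X)$. The \emph{class} $(i,r)$ is the set of cells of group $i$ with count $r\ge1$. Let $M_{ir}(x)$ be $r/n$ times its size. Put $w_c\triangleq\lambda_c\ell(x_c)$, and let $\bar\theta_{ir}$ be the mean of $w_c$ over the class (zero if it is empty). With $\bar r=n^{1/20}$, the Good--Turing estimate of $\theta_{ir}$ is
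\[
\widehat\theta_{ir}(x)\triangleq
\min\Bigl\{\frac{\gamma(r)M_{i,r+1}}{M_{ir}+n^{-1/4}},\ \log^5n\Bigr\}\quad(r\le\bar r),\qquad
\widehat\theta_{ir}(x)\triangleq1\quad(r>\bar r).
\]
Let $\mathcal E$ be the event that the conclusions of Lemma \ref{lem:GT} hold for $X$ and that $\max_i|\xi_i|\le\sqrt{\rho/n}\log n$. For $m\in\Theta'$, its complement has negligible probability.

We begin with the pooled MLE.

\begin{theo}\label{th:pool}
If $\log\log J=o(n)$, then for $m\in\Theta$
\[
G(\mh^p,m)=\frac{\rho}{2n}\sum_i(1-a_i)(2A_i-1)+o(n^{-1}).
\]
\end{theo}
\begin{proof}
Let $k(m)$ be the number of positive entries of $m$. Since $P(\log(1/m_{Z_1})>\log k(m)+s)\le e^{-s}$, we have
\begin{equation}\label{eq:L2}
\|\log(1/m_{Z_1})\|_{L^2}\le2+\log k(m).
\end{equation}
All divergences in this proof are at most $\log(1/\varepsilon)+\sum_t\log(1/m_{Z_t})$. An empty group has probability at most $Ie^{-\varepsilon n}$, so by \eqref{eq:L2} its contribution is negligible.

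Let $\phi_i(k)$ be the risk of the empirical distribution of $k$ draws from $p_i=(p_{ij})_j$, with $\phi_i(0)=0$. The chain rule gives
\[
G(\mh^p,m)=ED[\widehat a:a]-ED[\widetilde a:a]+\rho\sum_iE[(\widehat a_i-a_i)\phi_i(X_{i\cdot})]+\ngl .
\]
By Taylor expansion the first difference is $\rho(I-1)/(2n)+o(n^{-1})$. The $i$-th expectation in the sum equals $a_i(1-a_i)E[\phi_i(N+1)-\phi_i(N)]$, where $N\sim\Bin(n-1,a_i)$. For $k\ge1$,
\begin{align*}
\phi_i(k)&=\sum_jp_{ij}E\log\frac{1+\Bin(k-1,p_{ij})}{kp_{ij}},\\
\phi_i(k+1)-\phi_i(k)&=\frac1k\Bigl\{\sum_jp_{ij}E\gamma(\Bin(k,p_{ij}))-\gamma(k)\Bigr\}.
\end{align*}
Outside an event of negligible probability, $N=na_i(1+o(1))$. Also $\Bin(N,p_{ij})$ has the law $\Bin(n-1,m_{ij})$. Finally,
\[
E\gamma(\Bin(n-1,m_c))-E\gamma(\Poi(\lambda_c))\to0
\]
uniformly. For $m_c\le n^{-1/2}$ this is the Poisson approximation, and otherwise both terms tend to one. So the $i$-th expectation is $(1-a_i)(A_i-1)/n+o(n^{-1})$. Since $\sum_i(1-a_i)=I-1$, the result follows.
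\end{proof}

The next theorem is the efficiency bound. It places no condition on $J$.

\begin{theo}\label{th:bound}
Every symmetric unbiased estimator satisfies, for $m\in\Theta$,
\[
G(\delta,m)\le\frac{\rho V}{2n}+o(n^{-1}).
\]
\end{theo}
\begin{proof}
We replace $\log X_c$ in \eqref{eq:unb} by a much smaller variable $\Psi_c$ with $E[\eta_c\Psi_c]=E[\eta_c\log X_c]$.

\emph{Orthogonality.} For fixed $(p_{ij})$, the statistic $\widetilde a$ is complete and sufficient for $a$. Hence $E[\eta_c\mid\widetilde a]=0$ whenever all $a_i$ are positive. Take $c=(i,j)$ with $p=p_{ij}\in(0,1)$, and put $q=p/(1-p)$. For $0<z\le1$, multiply $p_{ij}$ by $z$ and the other $p_{ik}$ by $1+q(1-z)$. Writing the expectation under the new parameter with a likelihood ratio, we get
\begin{equation}\label{eq:orth}
E\bigl[\eta_c\,z^{X_c}\{1+q(1-z)\}^{X_{i\cdot}-X_c}f(\widetilde a)\bigr]=0
\end{equation}
for every function $f$. Differentiation at $z=1$ gives $E[\eta_c(X_c-pX_{i\cdot})]=0$. This last identity is trivial for $p=1$.

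\emph{Cells with $\lambda_c>n^{0.6}$.} Put
\[
\Psi_c=\frac{\xi_i}{a_i}+\log\frac{X_c}{\lambda_c}-\frac{X_c-\lambda_c}{\lambda_c}.
\]
Then $\log X_c-\Psi_c=\log\lambda_c-1+(X_c-pX_{i\cdot})/\lambda_c+\widetilde a_i/a_i$, which is orthogonal to $\eta_c$. On $\mathcal E$, Lemma \ref{lem:GT}(a) gives
\begin{equation}\label{eq:Psi}
\Psi_c=w_c\,\xi_i/a_i+\Ot(n^{-0.6}).
\end{equation}

\emph{Cells with $0<\lambda_c\le n^{0.6}$.} Here $q=\Ot(n^{-0.4})$. For $X_c\ge1$ put
\begin{gather*}
b=X_{i\cdot}-X_c-(1-p)n\widetilde a_i=n\xi_i-(X_c-\lambda_c)+np(\widetilde a_i-a_i),\\
\Psi_c=\int_0^1z^{X_c-1}\,\frac{\{1+q(1-z)\}^b-1}{-\log z}\,dz .
\end{gather*}
Since $\log k=\int_0^1(1-z^{k-1})(-\log z)^{-1}dz$, we have
\[
\log X_c-\Psi_c=\int_0^1\frac{1-z^{X_c-1}\{1+q(1-z)\}^b}{-\log z}\,dz .
\]
By \eqref{eq:orth}, this is orthogonal to $\eta_c$.

On $\mathcal E$ we have $q=\Ot(X_c/n)$ and $b=n\xi_i+\Ot(n^{0.3})=\Ot(n^{1/2})$, so $q|b|\le X_c/2$. We use the inequalities
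\[
|(1+u)^b-1-bu|\le(|b|+1)^2u^2e^{|b|u}\quad(u\ge0),\qquad z^{X_c-1}\le e^{1-X_c(1-z)},
\]
and $1-z\le-\log z$. They give
\[
\Psi_c=qb\,\ell(X_c)+O\bigl(q^2(|b|+1)^2/X_c^2\bigr)=w_c\xi_i/a_i+\Ot(n^{-0.7}).
\]
Thus \eqref{eq:Psi} holds on $\mathcal E$ for all nonempty cells.

\emph{The complement of $\mathcal E$.} For a cell of the second kind, $|b|\le n$ and $|b|\le n|\xi_i|+X_c+np$. Hence on every sample with $X_c\ge1$,
\[
|\Psi_c|\le eqn\,e^{(q|b|-X_c)_+}\le eqn\bigl(1+e^{qn|\xi_i|+nq^2-X_c/2}\bigr).
\]
By Cauchy--Schwarz and \eqref{eq:xi}, the last exponential has second moment at most $\sqrt2\exp(3nq^2-0.4\lambda_c)\le\sqrt2$. Therefore $\|\Psi_c\one\{X_c\ge1\}\|_{L^2}=\Ot(\lambda_c)$. The same bound is immediate for cells of the first kind. So $\sum_c|\Psi_c|$ has $L^2$ norm $\Ot(n)$, and
\[
G(\delta,m)\le E\Bigl[\one_{\mathcal E}\Bigl(-D[\delta:\mh]-\sum_c\eta_c\Psi_c\Bigr)\Bigr]+\ngl .
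\]

\emph{Optimization.} By symmetry, $\eta_c$ is constant on each class. We may therefore replace $\Psi_c$ by its class mean
\[
\psi_c=\bar\theta_{i,X_c}\xi_i/a_i+\Ot(n^{-0.6})=\Ot(n^{-1/2}).
\]
Put $\bar\psi=\sum_c\mh_c\psi_c$. On $\mathcal E$, the Gibbs variational inequality gives
\[
-D[\delta:\mh]-\sum_c\eta_c\psi_c\le\log\sum_c\mh_ce^{\bar\psi-\psi_c}
=\frac12\sum_c\mh_c(\psi_c-\bar\psi)^2+\Ot(n^{-3/2}).
\]
By Lemma \ref{lem:GT}(b), the right side is $\frac12\xi^\top Q\xi+o(n^{-1})$. Now apply \eqref{eq:xi}.
\end{proof}

We next construct unbiased estimators. Let $x^t$ be the counts of the present sample without $Z_t$, and let $e(c)\in\mathbb R^I$ be the unit vector of the group of $c$. Take vectors $F_c(x,\widetilde a)\in\mathbb R^I$ with $\sum_cF_c=0$ and with $F_c=0$ when $x_c=0$. Define
\begin{equation}\label{eq:loo}
\eta_c=-\frac1n\sum_{t=1}^nF_c(x^t,\widetilde a)^\top\bigl(e(Z_t)-a^*\bigr).
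\end{equation}
This is a function of $(X,X^*)$, and $\sum_c\eta_c=0$. Given $(x^t,\widetilde a)$, the group of $Z_t$ and the $n^*$ prior observations are exchangeable. Hence $E[e(Z_t)-a^*\mid x^t,\widetilde a]=0$ and $E\eta=0$.

Suppose that $F$ does not depend on $\widetilde a$. For $x^t_c\ge1$ we have $\log X_c=\log x^t_c+\ell(x^t_c)\one\{Z_t=c\}$. Conditioning on $x^t$ gives
\begin{equation}\label{eq:lin}
-E\sum_c\eta_c\log X_c=E\sum_cm_c\,\ell(x_c)\,F_c(x)^\top(e(c)-a),
\end{equation}
where $x$ on the right denotes the counts of $n-1$ observations.

For a nonempty cell $c$ of group $i$, put
\[
u_c(x)=\widehat\theta_{i,x_c}(x)\,\frac{n}{x_{i\cdot}}\,e(c),\qquad
\bar u(x)=\frac{\sum_cx_cu_c}{\sum_cx_c},\qquad v_c=u_c-\bar u .
\]
We switch the correction off when there are too few repeats, when a group is too small, or when the surveys disagree strongly. Given $r_0\ge0$, put $h=n/\log n$, $\kappa=(\log n)^3/n$ and
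\begin{align*}
\Lambda(x)&=\min\{R(x)-r_0,\ x_{1\cdot},\dots,x_{I\cdot}\},\qquad
g(x)=\exp\{-\kappa(3h-\Lambda(x))_+\},\\
\chi(x,\widetilde a)&=\min\Bigl\{1,\bigl(2-n^{1/4}\max_i|x_{i\cdot}/n-\widetilde a_i|\bigr)_+\Bigr\}.
\end{align*}
Adding, deleting or replacing one observation changes $\Lambda$ by at most one, and adding one never decreases it. Let $\mh^e=\mh+\eta$, where $\eta$ is given by \eqref{eq:loo} with
\begin{equation}\label{eq:Fe}
F_c=\rho\,g(x)\,\chi(x,\widetilde a)\,\frac{x_c}{n}\,v_c(x)\quad\text{if }\Lambda(x)\ge2h,\qquad F_c=0\quad\text{otherwise}.
\end{equation}

\begin{theo}\label{th:eff}
For $n\ge n_0(I)$, $\mh^e$ is a symmetric unbiased estimator. Put $\bar g=\exp\{-\kappa(3h-E\Lambda(X))_+\}$. Uniformly in $r_0\ge0$ and $m\in\Theta'$,
\begin{equation}\label{eq:Ge}
G(\mh^e,m)=\frac\rho n\Bigl\{\Bigl(\bar g-\frac{\bar g^2}2\Bigr)V+\Ot(\bar g\,n^{-1/40})\Bigr\}+\ngl .
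\end{equation}
In particular, for $r_0=0$ we have $G(\mh^e,m)=\rho V/(2n)+o(n^{-1})$ on $\Theta$.
\end{theo}
\begin{proof}
\emph{Size of the correction.} If $\Lambda(X)<2h$, then $\eta=0$. Suppose $\Lambda(X)\ge2h$, so that all $u_c$ are $\Ot(1)$. Passing from $X$ to $x^t$ has the following effects.
\begin{itemize}
\item $g$ changes by a factor $1+\Ot(n^{-1})$. If $\Lambda(x^t)<2h$, then $g(x^t)\le e^{-\log^2n}$, which is negligible.
\item $\chi$ changes by at most $n^{-3/4}$.
\item For $r\le\bar r+1$, $M_{ir}$ changes by $O(\bar r/n)$. Hence every $\widehat\theta_{ir}$ changes by $\Ot(n^{1/4}\bar r/n)=\Ot(n^{-0.7})$.
\item Consequently $x_cu_c$ changes by $\Ot(X_cn^{-0.7})$, plus $\Ot(\bar r)$ if $c=Z_t$. Thus $\bar u$ changes by $\Ot(n^{-0.7})$, and $x_cv_c$ obeys the same bound as $x_cu_c$.
\end{itemize}
The case $c=Z_t$ occurs for $X_c$ values of $t$. Since $(\rho/n)\sum_t(e(Z_t)-a^*)=\xi$, we obtain
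\begin{equation}\label{eq:eta}
\eta_c=-\mh_c\Bigl\{g(X)\bigl[\chi(X,\widetilde a)\,v_c(X)^\top\xi+\Ot(\rho n^{-0.7})\bigr]+\ngl\Bigr\}.
\end{equation}
Also $\chi(X,\widetilde a)\max_i|\xi_i|\le2n^{-1/4}$. Hence $|\eta_c|\le\Ot(n^{-1/4})\,\mh_c$ on every sample, and $\mh^e$ is a probability vector for large $n$. It is symmetric and unbiased by construction.

\emph{The quadratic term.} Let $m\in\Theta'$, and let $x$ be the counts of $n$ or $n-1$ observations. By McDiarmid's inequality and Lemma \ref{lem:GT}, outside an event of negligible probability,
\begin{gather*}
g(x)=\bar g\,(1+\Ot(n^{-1/2})),\qquad \bar u(x)=A+\Ot(n^{-1/40}),\\
\sum_c\frac{x_c}nv_cv_c^\top=Q+\Ot(n^{-1/40}).
\end{gather*}
On $\mathcal E$ all the factors $\chi$ equal one. Also \eqref{eq:eta} holds there even if $\Lambda(X)<2h$, since $g(X)$ is then negligible. Taylor expansion gives
\[
D[\mh^e:\mh]=\tfrac12\bigl(1+\Ot(n^{-1/4})\bigr)\sum_c\eta_c^2/\mh_c .
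\]
By \eqref{eq:eta} and \eqref{eq:xi},
\[
ED[\mh^e:\mh]=\frac{\rho\bar g^2}{2n}\bigl\{V+\Ot(n^{-1/40})\bigr\}+\ngl .
\]

\emph{The linear term.} With or without the factor $\chi$, we have $\sum_c|\eta_c\log X_c|=\Ot(1)$. So we may replace $\chi$ by one at negligible cost and apply \eqref{eq:lin}. Its right side becomes
\[
\frac\rho n\,E\Bigl[g(x)\one\{\Lambda(x)\ge2h\}\sum_{i,r}M_{ir}\bar\theta_{ir}
\Bigl\{\widehat\theta_{ir}\frac{n(1-a_i)}{x_{i\cdot}}-\bar u_i+\bar u^\top a\Bigr\}\Bigr].
\]
The integrand is always $\Ot(n)$. By Lemma \ref{lem:GT}, outside an event of negligible probability, the double sum equals
\[
\sum_i\{(1-a_i)B_i-a_iA_i(A_i-A^\top a)\}+\Ot(n^{-1/40})=V+\Ot(n^{-1/40}).
\]
Since $g\one\{\Lambda\ge2h\}=g+\ngl$, the linear term is $(\rho\bar g/n)\{V+\Ot(n^{-1/40})\}+\ngl$. Now \eqref{eq:unb} gives \eqref{eq:Ge}.

Finally let $m\in\Theta$. The variables $R$ and $X_{i\cdot}$ have variances $O(n)$, so for large $n$
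\begin{equation}\label{eq:open}
ER\ge r_0+4h\quad\Longrightarrow\quad\bar g=1 .
\end{equation}
If $r_0=0$ and $ER<4h$, then $V=o(1)$ by Lemma \ref{lem:V}. The last assertion follows in both cases.
\end{proof}

These theorems show the following.
\begin{itemize}
\item Pooling spreads the discrepancy $\xi_i$ over group $i$ in proportion to the counts. The efficient correction multiplies the share of each cell by $\theta_{ir}$, and so in general does not match the pooled margins.
\item Pooling is efficient only in dense tables. Applying \eqref{eq:var} to $1-A_i$ and using $B_i\ge A_i^2$, we get
\[
V-\sum_i(1-a_i)(2A_i-1)\ge\sum_i(1-a_i)^2(1-A_i)^2 .
\]
\end{itemize}

We now turn to safety, for which no error term is allowed, however small. Put
\[
d\triangleq\log_2\log(IJ)>0 .
\]
For a table of counts $x$, let $\tau(x)=(IJ)^{-2^{-R(x)}}$ if $x$ has observations both inside and outside group 1. Let $\tau(x)=0$ otherwise. Define $\mh^g=\mh+\eta$ by \eqref{eq:loo} with
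\[
F_c(x)=\frac{\tau(x)}{12n^3}\,\frac{x_c}n\Bigl(e_1(c)-\frac{x_{1\cdot}}{n-1}\Bigr)(1,0,\dots,0)^\top,
\]
where $e_1(c)$ is the first coordinate of $e(c)$. Take $r_0=d$ in $\mh^e$, and put
\[
\mh^s\triangleq(1-n^{-1})\,\mh^e+n^{-1}\mh^g .
\]

\begin{theo}\label{th:safe}
There is $n_0(I)$ such that $\mh^s$ is symmetric, unbiased and safe for all $n\ge n_0$, $J\ge2$ and $n^*\ge1$. For $m\in\Theta$ with $ER\ge d+4n/\log n$,
\[
G(\mh^s,m)=\frac{\rho V}{2n}+o(n^{-1}).
\]
\end{theo}
\begin{proof}
Let $m$ be any point of the simplex. Put $\sigma=a_1(1-a_1)$ and $S(x)=\sum_{c:x_c>0}m_c$. Let $x$ denote the counts of $n-1$ observations.

\emph{Step 1.} We show that
\begin{equation}\label{eq:ladder}
E\tau(x)^2\le2n\,E[\tau(x)S(x)].
\end{equation}
Neither $\tau$ nor $S$ decreases when an observation is added. If $R(x)\ge1$, some observation falls in a cell occupied by the other $n-2$. If $y$ denotes the counts of those others, then $\tau(x)^2=\tau(y)$. A union bound gives
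\[
E[\tau(x)^2;R(x)\ge1]\le n\,E[\tau(y)S(y)]\le n\,E[\tau(x)S(x)].
\]
If $\tau(x)>0$, then $e_1(Z_t)\ne e_1(Z_1)$ for some $t$. Hence $E[\tau(x)^2;R(x)=0]\le2n\sigma(IJ)^{-2}$. Restricting to the event $e_1(Z_1)\ne e_1(Z_2)$, we also get
\[
E[\tau(x)S(x)]\ge2\sigma(IJ)^{-1}E\,m_{Z_3}\ge2\sigma(IJ)^{-2}.
\]
This proves \eqref{eq:ladder}.

\emph{Step 2.} Put $\beta=1/(12n^3)$. The correction in $\mh^g$ satisfies
\[
|\eta_c|\le\beta\,\mh_c\,\frac1n\sum_t\tau(x^t)\,|e_1(Z_t)-a_1^*| .
\]
So $\mh^g$ is a probability vector. By Jensen's inequality,
\[
ED[\mh^g:\mh]\le E\sum_c\eta_c^2/\mh_c\le2\beta^2\sigma E\tau(x)^2 .
\]
When $\tau(x)>0$, we have $(e_1(c)-x_{1\cdot}/(n-1))(e_1(c)-a_1)\ge\sigma/n$. Hence the right side of \eqref{eq:lin} is at least $\beta\sigma(\log2)n^{-2}E[\tau S]$. By \eqref{eq:unb} and \eqref{eq:ladder},
\[
G(\mh^g,m)\ge\frac{\sigma E\tau(x)^2}{72n^6}\ge\frac{\sigma P(\Lambda(x)>0)}{600n^6},
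\]
because $\Lambda(x)>0$ implies $\tau(x)\ge e^{-1}$.

Let $\pi=P(\Lambda(X)>h)$. If $\Lambda(X)>h$, we can delete one observation inside group 1 and one outside it, and $\Lambda$ stays positive. A union bound and the monotonicity of $\Lambda$ give $\pi\le n^2\sigma P(\Lambda(x)>0)$. Thus $G(\mh^g,m)\ge\pi/(600n^8)$. By convexity of the loss,
\begin{equation}\label{eq:mix}
G(\mh^s,m)\ge(1-n^{-1})G(\mh^e,m)+\frac{\pi}{600n^9}.
\end{equation}
For safety it is therefore enough to show that $G(\mh^e,m)\ge-\ngl\cdot\pi$.

\emph{Step 3: the case $\pi\le1/2$.} We use the iteration of Gromov and Milman \cite{GM}. For $y\ge h$, put $f=\min\{(\Lambda(X)-y)_+,2\sqrt n\}$, and let $f_t$ be $f$ with $Z_t$ resampled. The Efron--Stein inequality gives
\[
\Var f\le\sum_tE(f-f_t)_+^2\le nP(\Lambda(X)>y).
\]
Since $P(f>0)\le1/2$, we also have
\[
\Var f\ge\tfrac12Ef^2\ge2nP(\Lambda(X)>y+2\sqrt n).
\]
So the tail probability at least halves at each step of length $2\sqrt n$, and
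\[
P(\Lambda(X)\ge2h)\le2^{1-h/(2\sqrt n)}\pi .
\]
Off this event $\mh^e=\mh$, and on it $|\mh^e_c-\mh_c|\le\mh_c$. By \eqref{eq:unb},
\[
|G(\mh^e,m)|\le(1+\log n)P(\Lambda(X)\ge2h)\le\ngl\cdot\pi .
\]

\emph{Step 4: the case $\pi>1/2$.} Markov's inequality gives $na_i\ge h/2$ for all $i$, and $ER\ge h/2$. Hence $m\in\Theta'$, and by Lemma \ref{lem:V}, $V$ is at least a constant times $(\log n)^{-4}$. The expression in braces in \eqref{eq:Ge} is then nonnegative for large $n$. So $G(\mh^e,m)\ge-\ngl$, and safety is proved.

The lower bound on the gain follows from \eqref{eq:Ge}, \eqref{eq:open} and \eqref{eq:mix}. The upper bound is Theorem \ref{th:bound}.
\end{proof}

In Step 1, the quadratic cost of the correction at $r$ repeats is paid by its linear benefit at $r-1$ repeats. The factor $\tau$ starts at $1/(IJ)$, and each repeat replaces it by its square root. It needs about $d$ repeats to reach order one. The next theorem shows that no safe estimator can proceed essentially faster.

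\begin{theo}\label{th:imp}
For $n\ge n_0(I,\varepsilon)$ and all $J$ and $n^*$, every symmetric safe estimator, biased or not, satisfies for $m\in\Theta$
\[
G(\delta,m)\le e^{-n^2/2}+(2+\log k(m))\,P\bigl(R>d-2\log_2n-1\bigr)^{1/2},
\]
where $k(m)$ is the number of positive entries of $m$. In particular, if $d\ge n+2\log_2n$, then $G(\delta,m)\le e^{-n^2/2}$ throughout $\Theta$.
\end{theo}
\begin{proof}
Fix the margins $a$ of $m$. A \emph{pattern} $\omega$ is an orbit of tables with total $n$ under permutations within groups. There are at most $(In)^n$ patterns. For $x\in\omega$ put
\[
\Delta(\omega)=E\sum_c|\eta_c(x,X^*)|\le2 ,
\]
where the expectation is over $X^*$. By symmetry, this does not depend on the choice of $x$. For $0\le r<n$, let $\Delta_r$ be the largest $\Delta(\omega)$ with $R(\omega)=r$, or zero if there is no such pattern.

\emph{Step 1: a family of priors.} Let $K$ be real with $n^6\le K\le J$, and put $K_i=\lceil Ka_i\rceil$. Keep $a$ fixed. Independently for each $i$, draw $p_i$ on the first $K_i$ cells of group $i$ from the prior of Lemma \ref{lem:prior}. Then $X^*$ is independent of the parameter and of $X$. By that lemma, every table $x$ supported on these cells satisfies
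\begin{gather}
P(X=x)=K^{-n}e^{O(n\log n)},\notag\\
E[\log m_c\mid X=x]=\log x_c+1-\log K+O(n^2/K)\qquad(x_c\ge1).\label{eq:post}
\end{gather}
A pattern with $r$ repeats occupies $n-r$ cells, so it contains $K^{n-r}e^{O(n\log n)}$ such tables. Therefore $P(\omega)=K^{-R(\omega)}e^{O(n\log n)}$.

Average \eqref{eq:id} over the prior and the data. Since $\sum_c\eta_c=0$, only the error term of \eqref{eq:post} remains in the linear part. Safety and Pinsker's inequality give
\[
0\ge\sum_\omega P(\omega)\Bigl\{\frac12\Delta(\omega)^2-\frac{Cn^2}K\Delta(\omega)\Bigr\}.
\]
Hence there is $H=e^{O(n\log n)}$, with $H\ge n^6$ and independent of $K$ and $J$, such that
\begin{equation}\label{eq:rec}
\Delta_r^2\le H\sum_{s=0}^{n-1}K^{r-s-1}\Delta_s\qquad(0\le r<n,\ n^6\le K\le J).
\end{equation}

\emph{Step 2: the recursion.} We show by induction on $r$ that
\begin{equation}\label{eq:small}
\Delta_r\le3nH\,J^{-2^{-r}} .
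\end{equation}
Take $K=J^{2^{-r}}$. If $K<n^6$, then \eqref{eq:small} follows from $\Delta_r\le2$. Otherwise put $y=K\Delta_r$. By \eqref{eq:rec}, $y^2\le H\sum_sK^{r-s+1}\Delta_s$. For $s<r$, the induction hypothesis and $2^{r-s}\ge r-s+1$ bound the summand by $3nH$. For $s=r$ it is $y$, and for $s>r$ it is at most 2. Thus $y^2\le Hy+3n^2H^2$, which implies $y\le3nH$.

\emph{Step 3: the gain at $m$.} Put $r_1=d-2\log_2n-1$. If $0\le r\le r_1$ and $r<n$, then $\log(IJ)\ge2^{r+1}n^2$. For large $n$ this gives $J\ge I$ and $T\triangleq2^{-r}\log J\ge n^2$. By \eqref{eq:small},
\begin{equation}\label{eq:last}
\Delta_r\{\log n+n\log(IJ)\}\le e^{O(n\log n)}\,Te^{-T}\le e^{-n^2/2}.
\end{equation}
By \eqref{eq:id},
\[
D[\mh:m]-D[\delta:m]\le\Bigl(\log n+\sum_t\log\frac1{m_{Z_t}}\Bigr)\sum_c|\eta_c| .
\]
Integrate first over $X^*$, and use $E\log(1/m_{Z_t})\le\log(IJ)$ and \eqref{eq:last}. The event $R\le r_1$ then contributes at most $e^{-n^2/2}$ to the gain.

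On the event $R>r_1$, the loss difference is at most $D[\mh:m]\le n^{-1}\sum_t\log(1/m_{Z_t})$. Cauchy--Schwarz and \eqref{eq:L2} give the second term of the bound. The last assertion holds because $R\le n-1$.
\end{proof}

The following consequence assumes neither symmetry nor unbiasedness.

\begin{coro}\label{cor}
Let $J$ and $n^*$ depend on $n$, with $\liminf\rho>0$. There are estimators $\delta_n$, safe for all large $n$, such that
\[
G(\delta_n,m)\ge\frac{\rho V}{2n}-o(n^{-1})\quad\text{uniformly on }\Theta
\]
if and only if $\log\log J=o(n)$.
\end{coro}
\begin{proof}
If $d=o(n)$, take $\mh^s$. Where Theorem \ref{th:safe} does not give the gain, we have $ER=o(n)$. There $V=o(1)$ by Lemma \ref{lem:V}, and safety suffices.

Conversely, suppose that $d\ge\alpha n$ along a subsequence, with $\alpha>0$. Since $\Theta$ and $V$ are invariant under relabelling, we may assume that $\delta_n$ is symmetric. Let $m$ be uniform on $\lceil n/\alpha\rceil$ cells of each group. Counting coinciding pairs gives $ER\le\alpha n/4$. By Lemma \ref{lem:V}(b), $V$ is bounded away from zero. But McDiarmid's inequality and Theorem \ref{th:imp} make $G(\delta_n,m)$ exponentially small, a contradiction.
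\end{proof}

The transition is also sharp at each distribution. Let $m\in\Theta$ with $\log\log k(m)=o(n)$, and fix $\alpha>0$.
\begin{itemize}
\item If $ER\ge d+\alpha n$, the safe estimator $\mh^s$ attains the efficiency bound at $m$.
\item If $ER\le d-\alpha n$, the gain of every symmetric safe estimator at $m$ is exponentially small in $n$, whatever the size of the prior survey.
\end{itemize}

\subsection{Examples}\label{sec:ex}

\noindent\textit{Example 1: The uniform table.}
Let $m_c=1/(IJ)$ and $\lambda=n/(IJ)$. All groups share the values
\[
A=E\gamma(\Poi(\lambda)),\qquad B=\lambda^2E\,\ell(1+\Poi(\lambda))^2 .
\]
In units of $\rho(I-1)/(2n)$, pooling gains $2A-1$, and the efficiency bound is $B$. The function $A$ increases from 0 to 1 and equals $1/2$ at $\lambda\approx1.09$. To the first order, pooling is therefore harmful below about 1.09 observations per cell. The bound $B$ is positive for every $\lambda>0$.

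Example 1 of \cite{Sh1} is the case $I=2$, $J=100$. The first two rows below are computed from Table 1 of that paper, with $n^*=10^5$. All entries are values of $2nG/\rho$.
\begin{center}
\begin{tabular}{l|rrrrr}
$n$&100&150&200&250&300\\\hline
Pooling, simulation in \cite{Sh1}&$-0.44$&$-0.23$&$-0.05$&$0.09$&$0.21$\\
Pooling, expansion in \cite{Sh1}&$-0.97$&$-0.32$&$0.01$&$0.21$&$0.34$\\
Pooling, Theorem \ref{th:pool}&$-0.43$&$-0.22$&$-0.05$&$0.09$&$0.21$\\
Efficiency bound $V$&$0.09$&$0.17$&$0.26$&$0.35$&$0.43$
\end{tabular}
\end{center}

\medskip
\noindent\textit{Example 2: A fixed distribution in a growing table.}
Fix $m\in\Theta$ with finitely many positive cells, and let $J$ grow with $n$. Then $V\to I-1$ and $ER=n-O(1)$. Fix $\alpha\in(0,1)$. If $J\le\exp(2^{(1-\alpha)n})$, then $\mh^s$ is safe and has the classical gain $\rho(I-1)/(2n)+o(n^{-1})$ at $m$. If $J\ge\exp(2^{(1+\alpha)n})$, no symmetric safe estimator gains more than $e^{-n^2/2}$ at $m$. The data have the same law in both cases. The difference comes entirely from the other distributions at which the estimator must do no harm.

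\section{Conclusion}

For a fixed number of groups and full second-stage models, the two questions of the Introduction have the following answers.
\begin{itemize}
\item To symmetric unbiased estimation, a prior survey is worth $\rho V/(2n)+o(n^{-1})$, however many cells there are. The quantity $V$ stays away from zero exactly when repeats are expected to form a nonvanishing fraction of the sample.
\item The harm observed in \cite{Sh1} comes from the estimator. It can be removed at every distribution, with no first-order loss of efficiency, as long as $\log\log J=o(n)$.
\item Beyond that size, safety and uniform efficiency are incompatible for all estimators, provided $\rho$ stays away from zero.
\end{itemize}
The cut-offs in $\mh^e$ and $\mh^s$ were chosen to simplify the proofs. The resulting $n_0(I)$ is very large, so we make no claim about these estimators at the sample sizes of Example 1. Theorem \ref{th:bound} concerns unbiased estimators. It does not limit what shrinkage may gain at particular distributions, with or without a prior survey.

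\section*{Appendix}

\begin{lemma}\label{lem:V}
Suppose that all $a_i$ are positive.
\begin{itemize}
\item[(a)] $A_i^2\le B_i\le\min\{1,3A_i^{2/3}\}$. Moreover $\sum_r\mu_{ir}\theta_{ir}^4\le24$, and $\sum_{r>s}\mu_{ir}(\theta_{ir}-1)^2\le4/s$ for $s>0$.
\item[(b)] $\sum_i(1-a_i)^2A_i^2\le V\le\sum_i(1-a_i)B_i\le I-1$.
\item[(c)] The ratio of $1+ER$ to $1+n\sum_ia_iA_i$ lies between two positive absolute constants.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Given $\lambda$, the Poisson law gives
\[
E\frac{\lambda^k}{\nu(\nu+1)\cdots(\nu+k-1)}\le1,\qquad
E\frac{(\lambda-\nu)^2}\nu=1-\lambda e^{-\lambda}\le1 .
\]
We also have
\[
\ell(r)^2\le\frac1{r(r+1)},\qquad
\ell(r)^4\le\frac{24}{r(r+1)(r+2)(r+3)},\qquad
|\lambda\ell(r)-1|\le\frac{|\lambda-r|+1}r .
\]
Jensen's inequality in \eqref{eq:theta} now gives $B_i\le1$ and the two moment bounds. The remaining bounds on $B_i$ follow from H\"older's inequality.

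(b) For nonnegative $y_i$,
\begin{equation}\label{eq:var}
0\le\sum_ia_iy_i^2-\Bigl(\sum_ia_iy_i\Bigr)^2\le\sum_ia_i(1-a_i)y_i^2 .
\end{equation}
Take $y=A$ in \eqref{eq:V} and use (a).

(c) We have $ER=\sum_c\{\lambda_c-1+(1-m_c)^n\}$ and $0\le e^{-\lambda_c}-(1-m_c)^n\le m_c$. Also $n\sum_ia_iA_i=\sum_c\lambda_cE\gamma(\Poi(\lambda_c))$. Both $\lambda-1+e^{-\lambda}$ and $\lambda E\gamma(\Poi(\lambda))$ are within constant factors of $\lambda\min\{\lambda,1\}$.
\end{proof}

\begin{lemma}\label{lem:GT}
Let $m\in\Theta'$, and let $x$ be the counts of $n'\in\{n-1,n\}$ observations. The following hold outside an event of negligible probability.
\begin{itemize}
\item[(a)] $x_{i\cdot}/n=a_i+\Ot(n^{-1/2})$, and every nonempty cell satisfies
\[
|x_c-\lambda_c|\le(1+\sqrt{\lambda_c})\log^2n,\qquad \lambda_c\le2x_c\log^4n,\qquad w_c=1+\Ot(x_c^{-1/2}).
\]
\item[(b)] For $\vartheta,\vartheta'\in\{\bar\theta,\widehat\theta\}$,
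\[
\sum_rM_{ir}\vartheta_{ir}=a_iA_i+\Ot(n^{-1/40}),\qquad
\sum_rM_{ir}\vartheta_{ir}\vartheta'_{ir}=a_iB_i+\Ot(n^{-1/40}).
\]
\end{itemize}
\end{lemma}
\begin{proof}
(a) The group totals are covered by Hoeffding's inequality. Put $L=\log^2n$. If $\lambda_c\le1$, then $P(x_c\ge L)\le\lambda_c/\lceil L\rceil!$, and the sum of these probabilities is negligible. There are at most $n$ other cells, and Bernstein's inequality applies to each. So the first displayed bound holds for all cells, empty or not. It implies $\lambda_c\le2x_c+2L+L^2$, which gives the second. The third follows from $|w_c-1|\le(|\lambda_c-x_c|+1)/x_c$. Note also that $\bar\theta_{ir}\le2\log^4n$.

(b) Let $S_{ir}$ be the sum of $m_c$ over the class $(i,r)$. Then $\bar\theta_{ir}=\gamma(r)S_{ir}/M_{ir}$ for a nonempty class. We claim that, for $r\le\bar r+1$,
\begin{equation}\label{eq:MS}
M_{ir}=a_i\mu_{ir}+\Ot(n^{-0.45}),\qquad S_{ir}=a_i\mu_{i,r+1}+\Ot(n^{-0.45}).
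\end{equation}
By (a), cells with $\lambda_c>4\bar r$ do not belong to these classes. Their contributions to $\mu_{ir}$ and $\mu_{i,r+1}$ are negligible. Restricted to the other cells, $M_{ir}$ and $S_{ir}$ have the means
\[
\frac{n'}n\sum_jm_{ij}P(\Bin(n'-1,m_{ij})=r-1),\qquad \sum_jm_{ij}P(\Bin(n',m_{ij})=r).
\]
These binomial laws are within $O(m_{ij})=O(\bar r/n)$ of $\Poi(\lambda_{ij})$ in total variation. Replacing one observation changes either statistic by $O(\bar r/n)$. McDiarmid's inequality proves \eqref{eq:MS}.

We divide the values of $r$ into three ranges.

If $r\le\bar r$ and $a_i\mu_{ir}\ge n^{-1/8}$, then \eqref{eq:MS} shows that $\theta_{ir}$ and $\widehat\theta_{ir}$ both equal $\bar\theta_{ir}+\Ot(n^{-1/8})$. In particular, the cap $\log^5n$ is inactive. The error from this range is $\Ot(n^{-1/8})$.

The other $r\le\bar r$ carry total mass $O(n^{-3/40})$ under both $M_{ir}$ and $a_i\mu_{ir}$. They contribute $\Ot(n^{-3/40})$ to the left sides in (b). By Cauchy--Schwarz and Lemma \ref{lem:V}(a), they contribute $O(n^{-3/80})$ to $a_iA_i$ and $a_iB_i$.

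For $r>\bar r$, we have $\widehat\theta_{ir}=1$ and, on nonempty classes, $\bar\theta_{ir}=1+\Ot(n^{-1/40})$. By Lemma \ref{lem:V}(a), replacing $\theta_{ir}$ by one in this range changes $A_i$ and $B_i$ by $O(n^{-1/40})$. By (a) and \eqref{eq:MS}, the two total masses of this range differ by $\Ot(n^{-0.4})$. Adding the three ranges proves (b).
\end{proof}

The last lemma uses a positive random variable $W$ with
\[
EW^s=s^s\qquad(s>0).
\]
One may take $W=e^{-\zeta}$, where $\zeta$ has the totally skewed stable law $S_1(\pi/2,1,0)$, whose Laplace transform is $\exp(s\log s)$ \cite[Proposition 1.2.12]{ST}. The products $\prod_jx_j^{x_j}$ below are the weights of normalized maximum likelihood, whose representations as mixtures were studied by Barron, Roos and Watanabe \cite{BRW}.

\begin{lemma}\label{lem:prior}
Let $N\ge n^5$, let $W_1,\dots,W_N$ be independent copies of $W$, and put $p_j=W_j/\sum_lW_l$. Let $x$ be a vector of nonnegative integers with sum $k\le n$. Write $p^x=\prod_jp_j^{x_j}$ and $0^0=1$. Then
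\[
Ep^x=N^{-k}\prod_jx_j^{x_j}\,\bigl(1+O(n^2/N)\bigr),
\]
and for $x_j\ge1$,
\[
\frac{E[p^x\log p_j]}{Ep^x}=1+\log\frac{x_j}N+O(n^2/N).
\]
\end{lemma}
\begin{proof}
Let $\widetilde E$ be the expectation under the density $\prod_l(W_l/x_l)^{x_l}$, the product being over $x_l\ge1$. The $W_l$ remain independent. With $U=N^{-1}\sum_lW_l$,
\begin{equation}\label{eq:tilt}
E[p^xf]=N^{-k}\prod_lx_l^{x_l}\ \widetilde E[U^{-k}f].
\end{equation}
Put $Y=\log W_j-1-\log x_j$, so that $\log p_j=1+\log(x_j/N)+Y-\log U$. It suffices to show that
\begin{equation}\label{eq:goal}
\widetilde EU^{-k}=1+O(n^2/N),\qquad \widetilde E[U^{-k}(Y-\log U)]=O(n^2/N).
\end{equation}

We have $\widetilde EW_l^s=(x_l+s)^{x_l+s}/x_l^{x_l}$. Differentiation gives $\widetilde EY=0$ and $\widetilde EY^2=1/x_j\le1$. The $L^4$ norm of $W_l$ is $O(x_l+1)$, so the sum of the tilted variables has $L^4$ norm $O(n)$. The other variables have mean one. Consequently
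\begin{equation}\label{eq:mom}
\widetilde E(U-1)=O(n/N),\qquad \widetilde E[Y(U-1)]=O(n/N),\qquad \widetilde E(U-1)^4=O(N^{-2}).
\end{equation}
For $U\ge1-1/n$, Taylor's theorem gives
\[
U^{-k}=1-k(U-1)+O(n^2(U-1)^2),\qquad U^{-k}\log U=U-1+O(n^2(U-1)^2).
\]
Together with \eqref{eq:mom}, these yield \eqref{eq:goal}, provided that the event $\mathcal B=\{U<1-1/n\}$ contributes $O(1/N)$.

Since $EW=1$ and $EW^2=4$, we have $Ee^{-sW}\le e^{-s+2s^2}$ for $s\ge0$. At least $N-n$ variables are untilted. Chernoff's bound for their sum shows that $\mathcal B$ has probability at most $e^{-N/(32n^2)}$ under both laws. By H\"older's inequality, the Taylor polynomials contribute $O(1/N)$ on $\mathcal B$. For the original integrands, \eqref{eq:tilt} and $p_j|\log p_j|\le1$ give
\[
\widetilde E\bigl[U^{-k}(1+|Y-\log U|);\mathcal B\bigr]\le N^n(3+\log N)\,e^{-N/(32n^2)}.
\]
This is $O(1/N)$ because $N\ge n^5$.
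\end{proof}

\end{document}
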